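# Lower Bounds for Unbiased Belief Matrix Maintenance in Identity Management

Claude

*Autonomous unpublished manuscript*

***Abstract*— When a sensor reveals the identity of one object, the belief matrix of a tracking system is usually updated by Sinkhorn scaling. This update does not depend on the order of the observations, and it leaves unrelated objects alone. However, it is biased: the updated matrices do not average to the prior one. We show that its worst-case bias in an entry is exactly $1-\sum_i p_i^2$, where $p$ is the distribution of the sensor's report. An exponentially small belief can rise to near certainty *whatever* the sensor reports. We then show that the bias cannot be removed efficiently. Every rule on doubly stochastic matrices that is exactly unbiased, order independent and local is #P-hard to evaluate to exponential accuracy. No symmetry, continuity or variational form is assumed. Any two of the three properties can be achieved in time polynomial in the input length and $\log(1/\epsilon)$.**

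## I. Introduction

A system that tracks $n$ objects cannot store a probability for each of the $n!$ assignments of identities. Shin, Guibas and Zhao [13] proposed to store only the doubly stochastic *belief matrix* $B$, in which $b_{ij}$ is the probability that object $j$ has identity $i$. When a sensor identifies an object, the corresponding column is replaced by a unit vector and the matrix is rescaled.

Balakrishnan, Hwang and Tomlin [1] showed that Sinkhorn scaling then returns the feasible matrix nearest to the prior in Kullback-Leibler (KL) distance. They also gave an algorithm whose cost grows only with $\log(1/\epsilon)$. They chose this distance so that the update would add no bias and no assumptions of its own. We ask how far an efficient update can meet that aim.

For example, consider three objects with identities X, Y, Z and belief matrix

$$B=\frac16\begin{bmatrix}0&3&3\\3&2&1\\3&1&2\end{bmatrix}.$$

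A sensor is about to identify object 1, and will report Y or Z with equal probability. Our belief that object 3 is Z is now $1/3$. Scaling turns it into $2-\sqrt2$ after the first report and $0$ after the second. Its expected value is therefore about $0.293$, in violation of the law of total probability. It is natural to ask how large this error can be, and whether some other polynomial-time update avoids it.

Work on scaling has produced faster algorithms ([2], [10]) and sharp convergence rates ([7], [18]), which concern how quickly the same limit is reached. Work on identity management has moved to richer summaries than the belief matrix [8]. To our knowledge, neither line gives a lower bound that applies to every rule with a given set of probabilistic properties.

The contributions of this paper are as follows. We define three properties of an update rule, and show that any two can be achieved in polynomial time (Section II). We determine the worst-case bias of Sinkhorn scaling (Section III). We prove that a rule with all three properties must, on an explicit family of sparse matrices, condition a Gibbs distribution on permutations (Section IV). Our main result is that every such rule is #P-hard to evaluate to exponential accuracy (Section V). Earlier results on maximum entropy are compared with ours in Section V-D, and Section VI contains examples.

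## II. Update Rules

We write $P_\sigma$ for the matrix with ones at the entries $(i,\sigma(i))$, and say that the permutation $\sigma$ *uses* these entries. The *marginal matrix* of a distribution $\mu$ on permutations is $\sum_\sigma\mu(\sigma)P_\sigma$. By Birkhoff's theorem, every doubly stochastic matrix is a marginal matrix. The *components* of a matrix are those of the bipartite graph of its positive entries. Unless stated otherwise, distances between matrices are in the maximum norm.

### A. Three properties

*Definition 1:* An *update rule* assigns to each doubly stochastic matrix $B$, of any order, and each entry with $b_{ij}>0$, a doubly stochastic matrix $B^{ij}$ whose $(i,j)$ entry is 1. The rule is

- **(U)** *unbiased* if $\sum_{i:\,b_{ij}>0}b_{ij}B^{ij}=B$ for every $j$;
- **(O)** *order independent* if $(B^{ij})^{i'j'}=(B^{i'j'})^{ij}$ whenever both sides are defined;
- **(L)** *local* if $B^{ij}$ agrees with $B$ in all rows and columns outside the component of $(i,j)$.

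Property (U) is necessary if $B$ and its updates are to be correct probabilities under any joint distribution. Property (O) lets sensors receive the same reports in different orders. Property (L) says that a report about one group of objects does not affect a group that is not confused with it.

*Definition 2:* A rule is *tractable* if, for rational $B$, the matrix $B^{ij}$ can be computed to within $\epsilon$ in time polynomial in the bit length of $B$ and $\log(1/\epsilon)$.

### B. Rules with two properties

The *Sinkhorn rule* [1] takes $B^{ij}$ to be the minimizer of

$$I(Y:B)=\sum_{u,w}y_{uw}\log\frac{y_{uw}}{b_{uw}} \tag{1}$$

over doubly stochastic $Y$ with $y_{ij}=1$. A second rule comes from the greedy Birkhoff decomposition, which corresponds to a pulling triangulation of the Birkhoff polytope [16].

*Algorithm 1:* (Greedy rule):

1) Starting from $B$, repeatedly find the lexicographically first permutation $\sigma$ that uses only positive entries, and subtract the largest multiple of $P_\sigma$ that leaves the matrix nonnegative. The multiples form a distribution $\nu_B$.
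2) Return the marginal matrix of $\nu_B$ conditioned on $\sigma(i)=j$.

*Proposition 1:* Any two of (U), (O), (L) are satisfied by a tractable rule. There is also a rule that satisfies all three.

*Proof:* The Sinkhorn rule is local because (1) splits over components. For every feasible $Y$, the Pythagorean identity [3] gives

$$I(Y:B)=I(Y:B^{ij})+I(B^{ij}:B).$$

Hence $(B^{ij})^{i'j'}$ minimizes $I(Y:B)$ subject to $y_{ij}=y_{i'j'}=1$, which proves (O). The convex program can be solved to $\epsilon$-optimality in polynomial time ([1], [6]). The same identity and Pinsker's inequality turn this into entrywise accuracy.

Algorithm 1 makes at most $n^2$ subtractions, each found by matching computations, and it satisfies (U). List the permutations in lexicographic order. Then $\nu_B$ is the lexicographically largest probability vector with marginal matrix $B$, since every nonnegative remainder can be decomposed further. A conditional distribution of $\nu_B$ is also largest for its own marginal matrix, because substituting a larger one would increase $\nu_B$. Successive updates therefore condition the same distribution, which proves (O).

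Applying Algorithm 1 only to the component containing column $j$ gives (U) and (L).

Finally, replace $\nu_B$ by the distribution of maximum entropy with marginal matrix $B$. This *maximum-entropy rule* satisfies (U). It satisfies (O) by the same substitution argument and the chain rule for entropy. It satisfies (L) because entropy is maximized when the components are independent. ∎

## III. Bias of Sinkhorn Scaling

The *bias* of a rule at $B$, when object $j$ is observed, is the distance from $B$ to $\sum_i b_{ij}B^{ij}$.

### A. An upper bound

Let $Y=B^{ij}$ be the Sinkhorn update. The matrix $Y-B$ has zero row and column sums. By flow decomposition, it is a positive combination of alternating $\pm1$ cycles whose signs agree with those of $Y-B$.

Every such cycle meets column $j$. Otherwise, removing it would preserve feasibility and move entries of $Y$ toward those of $B$. This would strictly decrease $\sum(y\log(y/b)-y+b)$, which equals (1).

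The only entry that increases in column $j$ is $(i,j)$, so the cycles have total weight $1-b_{ij}$. Therefore

$$\|B^{ij}-B\|\le 1-b_{ij}. \tag{2}$$

### B. Matrices that approach the bound

The construction works like a bridge rectifier: each possible report drives probability along one common path, in the same direction.

Fix a positive probability vector $(p_1,\dots,p_m)$ with $m\ge2$, an integer $K\ge1$, and numbers $\gamma>0$ and $0<\delta\le\frac12\min_h p_h$. Set

$$L=\left\lceil\frac{(m+K+1)\log(1/\delta)}{2\gamma^2}\right\rceil,\qquad n=m(L+1)+K+2. \tag{3}$$

Index both rows and columns by the vertices $o$, $v_{h,1},\dots,v_{h,L},t_h$ (for $1\le h\le m$), and $g_0,\dots,g_K$. For each $h$, send flow $p_h$ around the cycle

$$o\to v_{h,1}\to\cdots\to v_{h,L}\to t_h\to o, \tag{4}$$

and flow $\delta$ around $t_h\to g_0\to\cdots\to g_K\to t_h$. For $u\ne w$, let $b_{uw}$ be the total flow on $u\to w$. Choose the diagonal so that $B$ is doubly stochastic. An observation of object $o$ then reports $t_h$ with probability $p_h$, and every positive entry of $B$ is at least $\delta$.

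Suppose the report is $t_i$. We form a feasible matrix by mixing $m$ permutations, each consisting of one cycle and fixed points. Take the cycle (4) for $h=i$ with weight $p_i$. For each $h\ne i$, take with weight $p_h$ the cycle

$$o\to v_{h,1}\to\cdots\to v_{h,L}\to t_h\to g_0\to\cdots\to g_K\to t_i\to o.$$

This mixture vanishes wherever $B$ does, and differs from $B$ only in the $m+K+1$ rows $t_h$ and $g_s$. The optimum $Y$ therefore satisfies

$$I(Y:B)\le(m+K+1)\log(1/\delta).$$

By flow conservation, all arcs of the path $v_{i,1}\to\cdots\to v_{i,L}\to t_i$ have the same value $f$ in $Y$. By Pinsker's inequality, each of the $L$ rows $v_{i,\ell}$ contributes at least $2(f-p_i)^2$ to $I(Y:B)$. No row contributes a negative amount, so $f\le p_i+\gamma$.

Since $y_{t_io}=1$, the diagonal entry at $t_i$ vanishes, and column $t_i$ gives $y_{g_Kt_i}=1-f$. This flow passes through every arc $g_{s-1}\to g_s$. We arrive at the following theorem.

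*Theorem 1:* In the matrix above, the $K$ entries $(g_{s-1},g_s)$ equal $m\delta$. After the report $t_i$, for every $i$, the Sinkhorn rule makes each of them at least $1-p_i-\gamma$. Over all belief matrices whose observed column has positive entries $p_1,\dots,p_m$, the supremum of the bias of the Sinkhorn rule is exactly $1-\sum_i p_i^2$.

*Proof:* The first statement was just shown. It gives bias at least $1-\sum_ip_i^2-\gamma-m\delta$, where $\gamma$ and $\delta$ are arbitrarily small. Averaging (2) gives the upper bound. ∎

A different entrywise distance does not help. Suppose a rule preserves zeros and minimizes $\sum d(y_{uw},b_{uw})$ over the positive entries of $B$, where $d(\cdot,b)$ is continuous on $[0,1]$, zero at $b$ and positive elsewhere. The cost of our mixture does not depend on $L$, while $|f-p_i|\ge\gamma$ costs $\Omega(L)$. For large $L$ the same lower bound follows.

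## IV. Structure of Rules with All Three Properties

Throughout this section, fix a rule satisfying (U), (O) and (L). By (U), an update preserves every entry equal to 0 or 1.

### A. Yes/no observations

Given a $k\times k$ doubly stochastic $X$, define a belief matrix $B(X)$ of order $k+k^2$. Its rows are $1,\dots,k$ and the symbols $r_{ij}$. Its columns are $1,\dots,k$ and the symbols $c_{ij}$. Its entries are zero except for

$$B(X)_{i,c_{ij}}=B(X)_{r_{ij},j}=x_{ij},\qquad B(X)_{r_{ij},c_{ij}}=1-x_{ij}. \tag{5}$$

Every doubly stochastic matrix supported on these positions has this form. In particular, every update of $B(X)$ does.

Let $e=(i,j)$. Object $c_{ij}$ has two possible identities, $i$ and $r_{ij}$. We call the corresponding reports $e$ and $\bar e$, and read them as "$\sigma$ uses $e$" and "$\sigma$ does not use $e$". Their probabilities are $p_X(e)=x_e$ and $p_X(\bar e)=1-x_e$.

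For a report $\alpha$ of positive probability, write the update as $B(X|\alpha)$. The three properties give:

1) $X=x_e\,(X|e)+(1-x_e)\,(X|\bar e)$;
2) $X|\alpha|\beta=X|\beta|\alpha$ whenever both are defined;
3) a report about a positive entry changes only its component of $X$.

Here and below, terms of weight zero are omitted. By 1), a report of probability one changes nothing.

### B. The distribution behind the rule

*Lemma 1:* There are distributions $\mu_X$ on $S_k$ such that $\mu_X$ has marginal matrix $X$, and $\mu_X(\cdot\mid\alpha)=\mu_{X|\alpha}$ whenever $p_X(\alpha)>0$.

*Proof:* We use induction on the number of fractional entries of $X$. If there are none, take the point mass. Otherwise, for each fractional entry $e$, set

$$\mu^e=x_e\,\mu_{X|e}+(1-x_e)\,\mu_{X|\bar e}.$$

This distribution has marginal matrix $X$, and it has the required conditionals for $e$ and $\bar e$. It suffices to prove that $\mu^e=\mu^f$ for any two fractional entries. By induction,

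$$\mu^e=\sum_{\alpha\in\{e,\bar e\}}\ \sum_{\beta\in\{f,\bar f\}}p_X(\alpha)\,p_{X|\alpha}(\beta)\,\mu_{X|\alpha|\beta}. \tag{6}$$

By 1), the weights in (6) form a $2\times2$ table with margins $p_X(\alpha)$ and $p_X(\beta)$.

If $e\ne f$ share a row or column, the cell $(e,f)$ is zero, so the margins determine the table. If $e$ and $f$ lie in different components, the table is the product of its margins, by 3). In both cases the expansion of $\mu^f$ has the same weights as (6), and 2) gives $\mu^e=\mu^f$.

Any two fractional entries in one component are joined by a chain of fractional entries in which neighbors share a row or column. This covers the remaining case. ∎

Suppose that $\sigma(R)=\tau(R)$ for a set $R$ of rows. Let $\sigma'$ agree with $\sigma$ on $R$ and with $\tau$ elsewhere. Let $\tau'$ agree with $\tau$ on $R$ and with $\sigma$ elsewhere.

*Lemma 2:* Each $\mu=\mu_X$ satisfies the exchange identities

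$$\mu(\sigma)\mu(\tau)=\mu(\sigma')\mu(\tau'). \tag{7}$$

*Proof:* The event that $R$ is mapped onto $\sigma(R)$ contains all four permutations. If it has probability zero, there is nothing to prove. Otherwise, since it is a conjunction of reports $\bar e$, conditioning on it gives $\mu_Y$ for a matrix $Y$ with two diagonal blocks. We show that the blocks are independent under $\mu_Y$, which implies (7).

Let $E$ and $F$ be conjunctions of reports in the first and second block, with $\mu_Y(E\cap F)>0$. Let $\beta$ be a report in the second block. Update first by $F$ and then by $E$. The updates by $E$ do not change the second block, so Lemma 1 gives

$$\mu_Y(\beta\mid F\cap E)=\mu_Y(\beta\mid F).$$

Induction on the length of $F$ now gives $\mu_Y(F\mid E)=\mu_Y(F)$ for every $F$, whenever $\mu_Y(E)>0$. ∎

### C. From exchange identities to Gibbs distributions

Call $\mu$ *Gibbs* if $\mu(\sigma)=\exp\langle\theta,P_\sigma\rangle$ for some real matrix $\theta$. Equivalently, for some positive matrix $A$, it equals

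$$\pi_A(\sigma)=\frac{\prod_i a_{i\sigma(i)}}{\operatorname{per}A}.$$

We write $X(A)$ for the marginal matrix of $\pi_A$.

The identities (7) alone do not make $\mu$ Gibbs. They are vacuous on $S_3$, and a rule may give probability zero to most permutations. We deal with the first difficulty by starting from $S_4$, and with the second by the choice of $X$.

The $4\times4$ permutation matrices span a linear space of dimension 10. Call a subset of $S_4$ *spanning* if its matrices span this space.

*Lemma 3:* Let $\mu\ge0$ be a function on $S_4$ that satisfies (7) and has spanning support. Then $\mu(\sigma)=\exp\langle\theta,P_\sigma\rangle$ for some $\theta$.

*Proof:* Let $V$ be the normal subgroup consisting of the identity and the three double transpositions. It has three even and three odd cosets. A *square* is a set

$$\{\sigma,\ \sigma(ab)(cd)\}\cup\{\sigma(ab),\ \sigma(cd)\},\qquad\{a,b,c,d\}=\{1,2,3,4\},$$

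and the two displayed pairs are its *diagonals*. Each pair within a coset is a diagonal of exactly one square. Any two cosets of opposite parity are joined by exactly two squares, whose diagonals partition both cosets.

The two diagonals of a square have the same matrix sum. By (7), they also have the same product of values of $\mu$. Thus, if the support $S$ contains one diagonal, it contains the other.

Suppose that $S$ meets the six cosets in $s_1,\dots,s_6\le3$ elements. Then it contains $\frac12\sum_i\binom{s_i}{2}$ squares, and each gives a linear relation among the matrices of $S$. These relations are independent, because the indicator vectors of the pairs in a set of at most three elements are independent. The matrices of $S$ therefore span a space of dimension at most

$$\sum_{i=1}^6\left(s_i-\frac12\binom{s_i}{2}\right)\le6\cdot\frac32=9,$$

a contradiction. So $S$ contains a whole coset. It then contains the three cosets of opposite parity, and hence all of $S_4$.

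It follows that $\log\mu$ lies in the space $W$ of functions with equal sums on the two diagonals of each square. A function in $W$ has the same sum on all six cosets. Record this sum, and the diagonal sum of one square for each of the nine pairs of cosets of opposite parity. These ten numbers determine the sum on every pair within a coset, and so determine the function. Hence $\dim W\le10$. The functions $\sigma\mapsto\langle\theta,P_\sigma\rangle$ form a subspace of $W$ of dimension 10, so they fill it. ∎

For $k\ge4$, list entries $e_1,e_2,\dots$ in groups $z=5,\dots,k$, where group $z$ is

$$(z,1),\dots,(z,z-1),\ (1,z),\dots,(z-2,z). \tag{8}$$

The unlisted entries are the leading $4\times4$ block and the entries $(z-1,z)$ and $(z,z)$. Let $D$ be the union of the linear spans of the non-spanning subsets of $S_4$.

*Definition 3:* A $k\times k$ doubly stochastic matrix $X$, with leading $4\times4$ block $X_4$, is *rigid* if

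$$x_{e_s}>\sum_{t>s}x_{e_t}\ \text{ for all }s,\qquad\sum_s x_{e_s}<\min\{1,\operatorname{dist}(X_4,D)\}. \tag{9}$$

*Theorem 2:* Let $k\ge4$. If $X$ is rigid, or if $\mu_X$ has full support, then $\mu_X$ is Gibbs.

*Proof:* Write $\mu=\mu_X$. Let $F_s$ be the set of permutations that use no $e_t$ with $t>s$, and let $\Lambda_s=F_s\setminus F_{s-1}$.

If $z$ is the largest row moved by $\sigma$, then $\sigma(z)<z$. For $z\ge5$, this means that $\sigma$ uses an entry of group $z$. Hence $F_0=S_4$. Likewise, if $e_s$ is in group $z$, every member of $F_s$ fixes all rows beyond $z$.

We claim that the support of $\mu$ meets every $\Lambda_s$, and meets $F_0$ in a spanning set. This is clear for full support. For rigid $X$, the first part of (9) gives $\mu(\Lambda_s)>0$. The second gives $\mu(F_0)>0$. Conditioning on $F_0$ changes each marginal by at most $\sum_sx_{e_s}$, so the leading block stays outside $D$. This proves the claim.

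We now show by induction on $s$ that $\mu(\sigma)=\exp\langle\theta,P_\sigma\rangle$ on $F_s$ for some $\theta$. Lemma 3 is the case $s=0$. Given $\theta$ for $F_{s-1}$, set

$$\rho(\sigma)=\mu(\sigma)\exp(-\langle\theta,P_\sigma\rangle).$$

It suffices to show that $\rho$ is constant on $\Lambda_s$. The constant is then positive, and its logarithm can be added to $\theta_{e_s}$.

Let $u$ be the row of $e_s$. For a row $w\ne u$, let $\sigma^w$ be $\sigma$ with the images of $u$ and $w$ interchanged. Suppose that $\sigma,\tau\in\Lambda_s$ satisfy $\sigma(w)=\tau(w)$ and $\sigma^w,\tau^w\in F_{s-1}$. Then (7), with $R=\{u,w\}$, gives

$$\mu(\sigma)\mu(\tau^w)=\mu(\tau)\mu(\sigma^w).$$

Since $P_\sigma+P_{\tau^w}=P_\tau+P_{\sigma^w}$ and $\rho=1$ on $F_{s-1}$, we obtain $\rho(\sigma)=\rho(\tau)$. There are two cases.

1) $e_s=(z,j)$ with $j<z$. Every $\sigma\in\Lambda_s$ has $\sigma(z-1)=z$, since no other entry of column $z$ is available. Take $w=z-1$. Then $\sigma^w\in S_{z-1}\subseteq F_{s-1}$, so $\rho$ is constant.

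2) $e_s=(i,z)$ with $i\le z-2$. Now $\Lambda_s$ consists of all $\sigma\in S_z$ with $\sigma(i)=z$. Both $w=z-1$ and $w=z$ give $\sigma^w\in F_{s-1}$. Thus $\rho$ is a function of $\sigma(z-1)$ alone, and also of $\sigma(z)$ alone. These two images range over all ordered pairs of distinct elements of $\{1,\dots,z-1\}$. Since $z-1\ge3$, the function $\rho$ is constant. ∎

## V. Complexity Analysis

At a rigid matrix, single updates reveal the pairwise probabilities of a Gibbs distribution. We use them to compute a permanent, adding one row and column at a time. The rule may be discontinuous, so we call it only at exactly specified rigid matrices.

### A. Stability of Gibbs distributions

*Lemma 4:* Let $\mu,\nu$ be Gibbs distributions on $S_k$ whose marginal matrices $X,X'$ have all entries at least $\beta$. Then

$$\sum_\sigma|\mu(\sigma)-\nu(\sigma)|\le4k^2(k!/\beta)^k\,\|X-X'\|.$$

*Proof:* Fix $\sigma$. For each $i$, choose $\tau_i$ with $\tau_i(i)=\sigma(i)$ and $\mu(\tau_i)\ge\beta/k!$. The nonnegative integer matrix $\sum_iP_{\tau_i}-P_\sigma$ has all row and column sums equal to $k-1$, so it is a sum of $k-1$ permutation matrices. Since $\log\mu$ is linear and $\mu\le1$,

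$$\mu(\sigma)\ge\prod_i\mu(\tau_i)\ge\lambda:=(\beta/k!)^k. \tag{10}$$

The same bound holds for $\nu$.

Write $g(\sigma)=\log\mu(\sigma)-\log\nu(\sigma)=\langle\theta,P_\sigma\rangle$ and $G=\max|g|$. Then

$$\lambda G^2\le\sum_\sigma(\mu(\sigma)-\nu(\sigma))g(\sigma)=\langle\theta,X-X'\rangle.$$

Let $E_{ij}$ denote the matrix units. We have

$$X-X'=\sum_{i,j<k}(x_{ij}-x'_{ij})(E_{ij}-E_{ik}-E_{kj}+E_{kk}),$$

and each of these four-term matrices is a difference of two permutation matrices. Hence $\lambda G^2\le2k^2G\|X-X'\|$. Finally, $|\mu-\nu|\le(\mu+\nu)|g|$, so $\sum|\mu-\nu|\le2G$. ∎

### B. A family of rigid matrices

Fix, once and for all, a rational $4\times4$ matrix $C$ with entries in $(0,1]$ such that $X(C)\notin D$. Such a matrix exists. Each of the finitely many subspaces in $D$ is annihilated by a linear functional $\ell$ that is nonzero on some $P_\sigma$, and $\sum_\sigma\ell(P_\sigma)\prod_iC_{i\sigma(i)}$ is then a nonzero polynomial in $C$. Let $c$ be the fourth power of the smallest entry of $C$.

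Let $M$ be an $N\times N$ zero-one matrix, where $N$ exceeds a suitable absolute constant. Put

$$\eta=2^{-N^2},\qquad h=\eta^{N^2+1},\qquad Q=2\,N!/c.$$

Define an $N\times N$ matrix $A^\circ$ as follows. Its leading block is $C$, and its other unlisted entries are 1. Let $s_z$ be the position of $(z,1)$ in the list. An entry $e_s$ of group $z$ equals $\eta^s$ if it is below the diagonal, and $\eta^{s-s_z}$ if it is above.

*Lemma 5:* Let $A=A^\circ+qhM$ with $q\in\{0,\dots,N\}$, and let $A_k$ be its leading $k\times k$ block, where $4\le k\le N$. Every doubly stochastic matrix within $h$ of $X(A_k)$ is rigid. All entries of $X(A_k)$ are at least $\eta^{N^3}/(2\,N!)$.

*Proof:* The entries of $A^\circ$ lie in $[\eta^{N^2},1]$. The perturbation therefore multiplies the weight $\prod_ia_{i\sigma(i)}$ of any permutation by a factor between 1 and $(1+N\eta)^N\le2$. This gives $c\le\operatorname{per}A_k\le2\,N!$, and the last assertion follows.

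Every permutation using $e_s$ has weight at most $2\eta^s$. This is immediate if $e_s$ is below the diagonal. If $e_s=(i,z)$ is above it, the largest moved row is at least $z$, and supplies a further factor of at most $\eta^{s_z}$.

Conversely, some permutation using $e_s$ has weight at least $c\eta^s$. For $e_s=(z,j)$, take the cycle $j\to j+1\to\cdots\to z\to j$. For $e_s=(i,z)$, take $1\to2\to\cdots\to i\to z\to1$. Thus $X=X(A_k)$ satisfies

$$\eta^s/Q\le x_{e_s}\le Q\eta^s.$$

Since $Q^2\eta\to0$, the first inequalities in (9) hold with margin at least $\eta^s/(2Q)>N^2h$.

Also, $\sum_sx_{e_s}\le2Q\eta\to0$. Conditioning $\pi_{A_k}$ on $F_0$ gives $\pi_{A_4}$, and $A_4\to C$. So the leading block of $X$ tends to $X(C)$ as $N\to\infty$, uniformly in $k$, $q$ and $M$. The last inequality in (9) therefore holds with a constant margin. ∎

### C. Total complexity of an unbiased update

*Theorem 3:* Consider any update rule satisfying (U), (O) and (L). The permanent of an $N\times N$ zero-one matrix can be computed in deterministic polynomial time, given a subroutine that evaluates the rule to within $2^{-\mathrm{poly}(N)}$ on rational matrices of the form (5). Consequently, no such rule is tractable unless $\mathrm P=\mathrm P^{\#\mathrm P}$.

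*Proof:* Fix $A$ as in Lemma 5. For $k=4,\dots,N$, we approximate $\operatorname{per}A_k$ and the permanents of all submatrices of $A_k$ of order $k-1$. For $k=4$ we compute them directly. One round takes us from $k$ to $k+1$.

1) Approximate $X(A_k)$. Its $(i,j)$ entry is $a_{ij}/\operatorname{per}A_k$ times the permanent of $A_k$ with row $i$ and column $j$ deleted. Round the entries with $i,j<k$, and fill in the last row and column from the sum constraints. Call the result $\tilde X$. At sufficient precision, $\tilde X$ is positive, doubly stochastic and rigid, by Lemma 5.

2) For every entry $e$, call the subroutine on $B(\tilde X)$ to approximate $\tilde X|e$. By Lemma 1,
$$\tilde x_e\,(\tilde X|e)_f=\mu_{\tilde X}(\sigma\text{ uses }e\text{ and }f).$$
By Theorem 2, $\mu_{\tilde X}$ is Gibbs. By Lemma 4, this number approximates the probability of the same event under $\pi_{A_k}$.

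3) For $e,f$ in different rows and columns, multiply that probability by $\operatorname{per}A_k/(a_ea_f)$. This gives the permanents of all submatrices of $A_k$ of order $k-2$.

4) Expand $\operatorname{per}A_{k+1}$, and the permanents of its submatrices of order $k$, along row and column $k+1$ where these are present. Only permanents of submatrices of $A_k$ of orders $k$, $k-1$ and $k-2$ occur, and we have all of them.

All quantities are at most $2^{\mathrm{poly}(N)}$, and all divisors are at least $2^{-\mathrm{poly}(N)}$. The bound of Lemma 4 is linear in the error, with coefficient $2^{\mathrm{poly}(N)}$. Hence there is a single $\Gamma=2^{\mathrm{poly}(N)}$ with the following property. If the inputs to a round, the roundings and the subroutine's answers have error at most $\xi\le1/\Gamma$, then the round is valid and its outputs have error at most $\Gamma\xi$.

We work throughout to accuracy $2^{-N-2}h^N\Gamma^{-N}$, which requires polynomially many bits. This gives each $\operatorname{per}(A^\circ+qhM)$ to within $2^{-N-2}h^N$. The coefficient of $t^N$ in $\operatorname{per}(A^\circ+tM)$ is $\operatorname{per}M$, so

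$$\operatorname{per}M=\frac1{N!\,h^N}\sum_{q=0}^N(-1)^{N-q}\binom Nq\operatorname{per}(A^\circ+qhM).$$

The resulting error is at most $1/4$, and rounding recovers the integer $\operatorname{per}M$. Computing this integer is #P-complete [17]. ∎

The hard instances are sparse: a matrix (5) of order $n$ has fewer than $3n$ nonzero entries. Each observation used has only two possible outcomes.

### D. Discussion on the relation to maximum entropy

Singh and Vishnoi [15], and Roughgarden and Kearns [12], related the computation of maximum-entropy distributions from their marginals to counting. Those results concern a prescribed distribution. Theorem 3 applies to every rule with the three properties, without assuming that the rule has any distribution behind it. Interpolating the permanent along a line is a standard device [11].

The axiomatic characterizations of maximum entropy in [4] and [14] assume a procedure that accepts general linear constraints. Our rules receive only a belief matrix and an identity report.

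The closest predecessor of Theorem 2 is V. Csiszár's characterization of quasi-independent random orderings by conditional independence [5], a result of Hammersley-Clifford type. It corresponds to the step from (7) to the Gibbs form when the support is full. The new steps are the derivation of (7) from properties of an update, and the rigid matrices, which force full support.

If sensors can also deny identities, the same argument identifies the rule.

*Corollary 1:* Let $k\ge4$, and let $X\mapsto X|\alpha$ be a rule for yes/no reports on $k\times k$ doubly stochastic matrices that satisfies 1)–3) of Section IV-A. If it is continuous wherever it is defined, then at every positive $X$ it conditions the maximum-entropy distribution with marginal matrix $X$.

*Proof:* Lemmas 1 and 2 and Theorem 2 use only 1)–3). Within the connected set of positive doubly stochastic matrices, consider those $X$ for which $\mu_X$ has full support. This subset is nonempty, by Lemma 5 and Theorem 2.

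Each $\mu_X(\sigma)$ is a product of entries of successive updates, so the subset is open. Along a sequence in the subset with a positive limit, (10) bounds these products away from zero, and hence also their factors. By continuity the subset is closed.

Thus $\mu_X$ is Gibbs for every positive $X$. A Gibbs distribution has maximum entropy among the distributions with its marginal matrix. ∎

## VI. Examples

In Theorem 1, take 100 equally likely reports, $K=1$ and $\gamma=0.01$, and let $\delta\to0$. By (3), $n=\Theta(\log(1/\delta))$. One identity assignment then has prior belief $e^{-\Omega(n)}$, and the Sinkhorn rule raises it to at least $0.98$ after every possible report. Under any joint distribution with marginal matrix $B$, this conclusion is false with probability $1-e^{-\Omega(n)}$, although the sensor makes no errors.

Next take two equally likely reports and $\delta=\gamma=0.01$, and let $K\to\infty$. Now $n=\Theta(K)$. One observation raises $\Omega(n)$ beliefs from $0.02$ to at least $0.49$, whichever way it comes out.

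The greedy rule has no bias, but it invents correlations. Suppose objects 1 and 2 are completely confused with each other, as are objects 3 and 4. Algorithm 1 puts weight $1/2$ on the identity permutation and $1/2$ on $(12)(34)$. After identifying object 1, it claims to know objects 3 and 4 as well. Property (L) forbids this, and by Theorem 3 every way of restoring (L) while keeping (U) and (O) is #P-hard.

## VII. Conclusions

We determined the worst-case bias of the Sinkhorn update of a belief matrix, and showed that it can be arbitrarily close to 1. We then proved that, unless $\mathrm P=\mathrm P^{\#\mathrm P}$, no rule removes the bias while keeping order independence, locality and a running time polynomial in $\log(1/\epsilon)$. Any three of these four requirements can be met together.

The hardness result assumes that the three properties hold exactly, and it concerns high accuracy. It does not exclude running times polynomial in $1/\epsilon$, a regime in which the permanent has a randomized approximation scheme [9]. How small the bias of a tractable, local and order independent rule can be remains open.
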